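# A short proof of the finite element error estimates for an optimal control problem with *p*-structure

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hirn and Wollner estimated the finite element error in the optimal value of a box-constrained control problem governed by an equation with $p$-structure. The order is $\min\{1,2/p\}$ for variational discretization and $\min\{1,1/(p-1)\}$ for piecewise constant controls. Their result assumes that $p>1$, that $p\ge 2d/(d+2)$, and that the gradients and fluxes of admissible states are bounded in $W^{1,2}$. The domain is convex and either polyhedral ($d=2,3$) or of class $C^2$ ($d=2$). We give an elementary, self-contained proof in the same generality. Taylor's formula for the nodal interpolant and one pointwise inequality replace the Orlicz space interpolation theory behind the original argument.

**Keywords:** $p$-Laplacian, optimal control, finite element method, nodal interpolation, a priori error estimates

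**MSC 2020:** 49M25, 65N15, 65N30

## 1 Introduction

Given $\alpha>0$, $u_d\in L^2(\Omega)$ and real numbers $q_a<q_b$, consider the problem

$$
\text{Minimize}\quad J(q,u):=\frac12\|u-u_d\|_2^2+\frac\alpha2\|q\|_2^2 \tag{1.1a}
$$

under the constraints

$$
-\operatorname{div}S(\nabla u)=q\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,\qquad q_a\le q\le q_b\ \text{ a.e.} \tag{1.1b}
$$

The field $S$ has $(p,\varepsilon)$-structure in the sense of Assumption 2.1 and need not have a potential. The model case is $S(\xi)=(\varepsilon^2+|\xi|^2)^{(p-2)/2}\xi$ with $\varepsilon\ge0$. The domain $\Omega\subset\mathbb R^d$ is bounded and convex. Either it is polyhedral and $d\in\{2,3\}$, or it has a $C^2$-boundary and $d=2$. We always take $p>1$ and $p\ge\frac{2d}{d+2}$, so that $W^{1,p}(\Omega)\subset L^2(\Omega)$.

Hirn and Wollner [10] discretize the state by linear finite elements. The control is either left undiscretized, following Hinze [9], or taken piecewise constant. Assuming $W^{1,2}$-bounds for $\nabla u$ and $S(\nabla u)$, they prove that the optimal values converge with order $\min\{1,2/p\}$ and $\min\{1,1/(p-1)\}$, respectively [10, Theorems 7.7.2 and 7.7.3]. We reprove these results as Theorems 6.2 and 6.3. We also include their qualitative convergence theorem, which needs no regularity assumption.

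The main difficulty is to estimate the error of the state in the quasi-norm of Barrett and Liu [2]. Interpolation estimates in this distance are due to Ebmeyer and Liu [7] and to Diening and Růžička [6]. The proof in [10], the only earlier proof of the control estimates known to us, combines:

- the calculus of shifted N-functions [5] and a best-approximation property;
- the Orlicz space estimate for the Scott–Zhang operator from [6];
- a Poincaré inequality on element patches for an auxiliary field $F(\nabla u)$;
- a chain rule relating $\nabla F(\nabla u)$ to $\nabla S(\nabla u)$ and $\nabla^2u$.

For operators with a potential, Storn [12] has since obtained more localized estimates for the state equation, again with shifted N-functions. Gazca-Orozco [8] treats Crouzeix–Raviart elements by convex duality.

Our proof uses none of the four listed ingredients. The gradient of the nodal interpolation error at $x$ is bounded by an average of $|\nabla u(x)-\nabla u(y)|$, where $y$ runs along the segments from $x$ to the vertices of its element. We insert this bound directly into the Galerkin orthogonality. After one pointwise inequality, it remains to integrate

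$$
\big(S(\nabla u(x))-S(\nabla u(y))\big)\cdot\big(\nabla u(x)-\nabla u(y)\big).
$$

This is a product of increments of the two functions assumed to lie in $W^{1,2}$, so the Cauchy–Schwarz inequality suffices. The field $S$ is never evaluated at the gradient of an interpolant or at a mean value.

Several ingredients are known. The representation of the interpolation error is a multipoint Taylor formula in the sense of Ciarlet and Wagschal [4]; see Arcangéli and Gout [1] for Sobolev estimates of this type. Van Schaftingen [13] bounds the same error by averaged differences of gradients in order to approximate functions in $W^{1,p}$. The equivalence (2.2) is standard, and (2.3) is a product form of the Young-type inequality of quasi-norm theory [2, 5]. The strip estimate (5.3) is classical. The comparison of optimal values follows [10], which builds on [11], but we need no intermediate control problem. All these ingredients are proved below. The theorems rely otherwise only on textbook facts, chiefly the Browder–Minty theorem, the Sobolev and Rellich embeddings, and Poincaré's inequality.

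Section 2 contains the assumptions and the pointwise inequalities. Sections 3 and 4 set up the continuous and discrete problems. The error of the state is estimated in Section 5, and the results on the control problem follow in Section 6.

## 2 Preliminaries

### 2.1 Notation

The norms of $L^\nu(G)$ and $W^{k,\nu}(G)$ are written $\|\cdot\|_{\nu;G}$ and $\|\cdot\|_{k,\nu;G}$, and $(\cdot,\cdot)_G$ is the integral pairing. We drop $G$ when $G=\Omega$. Put

$$
p':=\frac p{p-1},\qquad m:=\max\{2,p\},\qquad \mathcal V:=W_0^{1,p}(\Omega),\qquad 
\mathcal Q_{\rm ad}:=\{q\in L^2(\Omega): q_a\le q\le q_b\text{ a.e.}\},
$$

and $\|q\|_{-1,p'}:=\sup\{(q,v):v\in\mathcal V,\ \|\nabla v\|_p\le1\}$.

The relation $a\lesssim b$ means $a\le cb$, and $a\sim b$ means $a\lesssim b\lesssim a$. Constants may depend on the data and on the constants in the assumptions, but not on the mesh size or the admissible control. Except in Remark 6.4, they are uniform for $\varepsilon$ in bounded sets when the constants in the assumptions are fixed.

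### 2.2 Properties of the nonlinear operator

**Assumption 2.1** (Structure). The field $S:\mathbb R^d\to\mathbb R^d$ is continuous, is $C^1$ away from the origin, and satisfies $S(0)=0$. There are $\varepsilon\ge0$ and $C_0,C_1>0$ such that, for all $\xi\ne0$ and all $\eta$,

$$
\sum_{i,j}\partial_iS_j(\xi)\eta_i\eta_j\ge C_0(\varepsilon+|\xi|)^{p-2}|\eta|^2,\qquad |\partial_iS_j(\xi)|\le C_1(\varepsilon+|\xi|)^{p-2}. \tag{2.1}
$$

This assumption is in force throughout. Define

$$
D(\xi,\eta):=(S(\xi)-S(\eta))\cdot(\xi-\eta),\qquad E(v,w):=\int_\Omega D(\nabla v,\nabla w)\,dx .
$$

**Lemma 2.2.** *For $\xi\neq\eta$,*

$$
D(\xi,\eta)\sim|S(\xi)-S(\eta)|\,|\xi-\eta|\sim(\varepsilon+|\xi|+|\xi-\eta|)^{p-2}|\xi-\eta|^2. \tag{2.2}
$$

*For all $\xi,\eta,\zeta\in\mathbb R^d$,*

$$
|S(\xi)-S(\eta)|\,|\xi-\zeta|\lesssim\sum_{\nu\in\{2,p\}}D(\xi,\eta)^{1-1/\nu}D(\xi,\zeta)^{1/\nu}. \tag{2.3}
$$

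*Proof.* Put $r=|\xi-\eta|$, $R=\varepsilon+|\xi|+r$ and $\xi_t=\xi+t(\eta-\xi)$ for $t\in[0,1]$. By continuity, it suffices to prove (2.2) when this segment avoids the origin. Let $t_0$ minimize $|\xi_t|$. Then $|t-t_0|r\le2|\xi_t|$ and $R\le\varepsilon+|\xi_t|+2r$, so

$$
\tfrac15|t-t_0|R\le\varepsilon+|\xi_t|\le R .
$$

Since $p-2>-1$, it follows that $\int_0^1(\varepsilon+|\xi_t|)^{p-2}dt\sim R^{p-2}$. Integrating (2.1) along the segment gives

$$
R^{p-2}r^2\lesssim D(\xi,\eta)\le|S(\xi)-S(\eta)|\,r\lesssim R^{p-2}r^2,
$$

which is (2.2).

For (2.3), put $s=|\xi-\zeta|$. We may assume $r,s>0$. The quotient $\theta=(\varepsilon+|\xi|+s)/R$ lies between $1$ and $s/r$. Hence

$$
\frac{D(\xi,\zeta)}{D(\xi,\eta)}\sim\theta^{p-2}\Big(\frac sr\Big)^2\ge\min\Big\{\Big(\frac sr\Big)^2,\Big(\frac sr\Big)^p\Big\}.
$$

Thus $s/r\lesssim(D(\xi,\zeta)/D(\xi,\eta))^{1/\nu}$ for $\nu=2$ or $\nu=p$. Multiply by $|S(\xi)-S(\eta)|\,r\lesssim D(\xi,\eta)$. ∎

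For $v,w$ in a fixed bounded subset of $\mathcal V$, (2.2) implies

$$
\|\nabla(v-w)\|_p^m\lesssim E(v,w). \tag{2.4}
$$

For $p\ge2$, this holds already for the integrands. For $p<2$, take $r=|\nabla(v-w)|$ and $R=\varepsilon+|\nabla v|+r$, and use Hölder's inequality in the form $\|r\|_p^2\le\|R\|_p^{2-p}\int_{\{r>0\}} R^{p-2}r^2\,dx$.

### 2.3 Regularity assumption

The following hypothesis is used only for the convergence rates.

**Assumption 2.3.** There is a constant $M$ such that, for every $q\in\mathcal Q_{\rm ad}$, the weak solution $u$ of (1.1b) satisfies

$$
\|S(\nabla u)\|_{1,2}\le M,\qquad\|u\|_{2,2}\le M .
$$

Hirn and Wollner assume $\|S(\nabla u)\|_{1,2}\le c_1\|q\|_2$ and $\|u\|_{2,2}\le c_2\|q\|_{\max\{2,p'\}}^\gamma$ with $\gamma>0$ [10, Assumption 7.2.4]. This implies Assumption 2.3, because $\mathcal Q_{\rm ad}$ is bounded in $L^\infty(\Omega)$.

## 3 Optimal control problem

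To treat the continuous and discrete equations together, let $W$ be any closed subspace of $\mathcal V$. For $q\in\mathcal Q_{\rm ad}$, we seek $u_W(q)\in W$ with

$$
(S(\nabla u_W(q)),\nabla v)=(q,v)\qquad\forall v\in W. \tag{3.1}
$$

**Lemma 3.1.** *Equation (3.1) has a unique solution. Uniformly in $W$ and in $q,\tilde q\in\mathcal Q_{\rm ad}$,*

$$
\|\nabla u_W(q)\|_p+\|S(\nabla u_W(q))\|_{p'}\lesssim1, \tag{3.2}
$$

$$
\|\nabla(u_W(q)-u_W(\tilde q))\|_p\lesssim\|q-\tilde q\|_{-1,p'}^{1/(m-1)}. \tag{3.3}
$$

*Proof.* By (2.2), $S$ is strictly monotone, $|S(\xi)|\lesssim(\varepsilon+|\xi|)^{p-1}$, and $S(\xi)\cdot\xi\gtrsim|\xi|^p-\varepsilon^p$. The operator in (3.1) is therefore continuous, strictly monotone and coercive from the separable reflexive space $W$ to its dual. Such an operator is bijective by the Browder–Minty theorem [14]. Testing with $u_W(q)$ gives $\|\nabla u_W(q)\|_p^p\lesssim1+\|\nabla u_W(q)\|_p$, and (3.2) follows.

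For $w=u_W(q)-u_W(\tilde q)$, (2.4) gives

$$
\|\nabla w\|_p^m\lesssim E(u_W(q),u_W(\tilde q))=(q-\tilde q,w)\le\|q-\tilde q\|_{-1,p'}\|\nabla w\|_p , \tag{3.4}
$$

which proves (3.3). ∎

A sequence in $\mathcal Q_{\rm ad}$ that converges weakly in $L^2(\Omega)$ also converges weakly in $L^{p'}(\Omega)$, since it is bounded in $L^\infty(\Omega)$. As $\mathcal V\subset L^p(\Omega)$ is compact, we have in $\mathcal Q_{\rm ad}$

$$
q_n\rightharpoonup q\ \text{ in }L^2(\Omega)\quad\Longrightarrow\quad\|q_n-q\|_{-1,p'}\to0. \tag{3.5}
$$

By (3.3) and (3.5), the functional $q\mapsto J(q,u_W(q))$ is weakly sequentially lower semicontinuous. It therefore attains its minimum on every nonempty closed convex subset of $\mathcal Q_{\rm ad}$.

In particular, with $u(q):=u_{\mathcal V}(q)$, problem (1.1) reads

$$
\text{Minimize } j(q):=J(q,u(q))\ \text{ over }q\in\mathcal Q_{\rm ad}, \tag{P}
$$

and it has a global solution.

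## 4 Finite element discretization

Let $\mathbb T_h$ be a conforming simplicial mesh of a domain $\Omega_h\subset\Omega$. An element $K$ has diameter $h_K$, and its inscribed ball has diameter $\rho_K$. We set $h=\max_Kh_K$ and assume $h_K/\rho_K\le\kappa_0$ uniformly.

For polyhedral $\Omega$, we take $\Omega_h=\Omega$. In the curved case, $\Omega_h$ is an inscribed polygon, and the mesh vertices on $\partial\Omega_h$ lie on $\partial\Omega$. A chord of length at most $h$ of a $C^2$-curve stays within $O(h^2)$ of its arc. Hence

$$
\operatorname{dist}(x,\partial\Omega)\le c_0h^2\qquad\text{for }x\in\Sigma_h:=\Omega\setminus\overline{\Omega_h}. \tag{4.1}
$$

Let $\mathcal V_h\subset\mathcal V$ consist of the continuous functions that are affine on each element and vanish on $\overline\Omega\setminus\Omega_h$. Put $u_h(q):=u_{\mathcal V_h}(q)$. As in [10], there are two choices for the controls:

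(a) *Variational discretization:* $\mathcal Q_{h,\rm ad}=\mathcal Q_{\rm ad}$.

(b) *Piecewise constant controls:* $\mathcal Q_{h,\rm ad}=\{q\in\mathcal Q_{\rm ad}: q|_K\text{ is constant for all }K\in\mathbb T_h\}$.

In both cases, Section 3 provides a global solution of

$$
\text{Minimize } j_h(q):=J(q,u_h(q))\ \text{ over }q\in\mathcal Q_{h,\rm ad}. \tag{P$_h$}
$$

For $q\in\mathcal Q_{\rm ad}$, let $\Pi_hq$ equal the mean value $\langle q\rangle_K$ on each $K$ and equal $q$ on $\Sigma_h$. Then $\Pi_hq$ is admissible in case (b). Poincaré's inequality on each simplex gives

$$
(q-\Pi_hq,v)=\sum_K(q,v-\langle v\rangle_K)_K\lesssim h\|\nabla v\|_1\qquad\forall v\in\mathcal V. \tag{4.2}
$$

Together with Jensen's inequality, this shows

$$
\|q-\Pi_hq\|_{-1,p'}\lesssim h,\qquad \|\Pi_hq\|_2\le\|q\|_2 . \tag{4.3}
$$

## 5 FE approximation of the state equation

We start with two lemmas that do not involve $S$. Let $G\subset\mathbb R^d$ be bounded, open and convex, and let $z\in\overline G$. For $0<t\le1$, the contraction $T_tx:=z+t(x-z)$ maps $G$ into itself. A change of variables gives

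$$
\|g\circ T_t\|_{\nu;G}=t^{-d/\nu}\|g\|_{\nu;T_tG}\le t^{-d/\nu}\|g\|_{\nu;G}. \tag{5.1}
$$

**Lemma 5.1.** *For scalar or vector-valued $f\in W^{1,2}(G)$,*

$$
\|f-f\circ T_t\|_{2;G}\le2(t^{-1/2}-1)\operatorname{diam}(G)\,\|\nabla f\|_{2;G}. \tag{5.2}
$$

*For $f\in W^{1,2}(\Omega)$,*

$$
\|f\|_{2;\Sigma_h}\lesssim h\|f\|_{1,2}. \tag{5.3}
$$

*Proof.* For smooth $f$, we have $|f-f\circ T_t|\le\operatorname{diam}(G)\int_t^1|\nabla f|\circ T_s\,ds$. Take $L^2$-norms and use (5.1) with $s^{-d/2}\le s^{-3/2}$. This gives (5.2), which extends to $W^{1,2}(G)$ by density.

For (5.3), take $G=\Omega$, fix $z\in\Omega$, and put $\rho=\operatorname{dist}(z,\partial\Omega)$ and $t=1-2c_0h^2/\rho$. If $t<\frac12$, then $h\gtrsim1$ and the claim is trivial. Otherwise, convexity shows that $T_t\Omega$ has distance at least $(1-t)\rho$ from $\partial\Omega$. By (4.1), it is disjoint from $\Sigma_h$. Using (5.1) and then (5.2), we find

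$$
\|f\|_{2;\Sigma_h}^2\le\|f\|_2^2-\|f\|_{2;T_t\Omega}^2\le2\|f\|_2\,\|f-t^{d/2}f\circ T_t\|_2\lesssim(1-t)\|f\|_{1,2}^2 .\qquad∎
$$

Number the vertices of each element $K$ as $z_0,\dots,z_d$, and define the maps $T_{i,t}$ element by element through

$$
T_{i,t}x:=z_i+t(x-z_i),\qquad x\in K .
$$

Functions $v\in\mathcal V\cap W^{1,6}(\Omega)$ are continuous on $\overline\Omega$ and vanish on $\partial\Omega$. Their nodal interpolants $I_hv$, extended by zero to $\Sigma_h$, thus belong to $\mathcal V_h$.

**Lemma 5.2.** *For $v\in\mathcal V\cap W^{1,6}(\Omega)$, almost everywhere in $\Omega_h$,*

$$
|\nabla(v-I_hv)|\le\kappa_0\sum_{i=0}^d\int_0^1|\nabla v-(\nabla v)\circ T_{i,t}|\,dt. \tag{5.4}
$$

*Proof.* Let $\lambda_i$ be the barycentric coordinates of $K$. For smooth $v$ and $x\in K$,

$$
\nabla I_hv-\nabla v(x)=\sum_{i=0}^d\Big[\int_0^1\big(\nabla v(T_{i,t}x)-\nabla v(x)\big)\cdot(z_i-x)\,dt\Big]\nabla\lambda_i .
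$$

Indeed, the bracket equals $v(z_i)-\ell(z_i)$, where $\ell$ is the affine Taylor polynomial of $v$ at $x$, and nodal interpolation reproduces $\ell$.

Both sides of the identity define bounded linear maps from $W^{1,6}(K)$ to $L^6(K)^d$. This follows from $W^{1,6}(K)\subset C(\overline K)$, from (5.1), and from the integrability of $t^{-d/6}$ on $(0,1)$. The identity therefore extends by density. Finally, $|z_i-x|\,|\nabla\lambda_i|\le h_K/\rho_K\le\kappa_0$. ∎

For $q\in\mathcal Q_{\rm ad}$, write $u=u(q)$ and $u_h=u_h(q)$. Subtracting their equations gives the Galerkin orthogonality in the form

$$
E(u,u_h)=\big(S(\nabla u)-S(\nabla u_h),\nabla(u-v_h)\big)\qquad\forall v_h\in\mathcal V_h. \tag{5.5}
$$

The next estimate is the central step.

**Proposition 5.3** (Error of the state). *If $u\in W^{2,2}(\Omega)$ and $\sigma:=S(\nabla u)\in W^{1,2}(\Omega)^d$, then*

$$
E(u,u_h)\lesssim H:=h^2\|\sigma\|_{1,2}\|\nabla u\|_{1,2}.
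$$

*In particular, under Assumption 2.3,*

$$
\sup_{q\in\mathcal Q_{\rm ad}}\|\nabla(u(q)-u_h(q))\|_p\lesssim h^{2/m}. \tag{5.6}
$$

*Proof.* Put $g=\nabla u$ and $X=E(u,u_h)<\infty$. Observe that $S(g\circ T_{i,t})=\sigma\circ T_{i,t}$. The Cauchy–Schwarz inequality and (5.2), applied on each element, yield

$$
\int_{\Omega_h}D(g,g\circ T_{i,t})\,dx\le\|\sigma-\sigma\circ T_{i,t}\|_{2;\Omega_h}\,\|g-g\circ T_{i,t}\|_{2;\Omega_h}\lesssim\frac Ht. \tag{5.7}
$$

Likewise, (5.3) yields

$$
(\sigma,g)_{\Sigma_h}\lesssim H. \tag{5.8}
$$

Since $W^{2,2}(\Omega)\subset W^{1,6}(\Omega)$, we may take $v_h=I_hu$ in (5.5). Both $u_h$ and $I_hu$ vanish on $\Sigma_h$, so the strip contributes exactly the term (5.8). On $\Omega_h$, we apply first (5.4), and then (2.3), Hölder's inequality and (5.7):

$$
\begin{aligned}
X&\lesssim H+\sum_{i=0}^d\int_0^1\!\int_{\Omega_h}|S(g)-S(\nabla u_h)|\,|g-g\circ T_{i,t}|\,dx\,dt\\
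&\lesssim H+\sum_{\nu\in\{2,p\}}\int_0^1X^{1-1/\nu}\Big(\frac Ht\Big)^{1/\nu}dt\\
&\lesssim H+X^{1/2}H^{1/2}+X^{1-1/p}H^{1/p}.
\end{aligned}
$$

The integrals over $t$ are finite because $p>1$. Now $X$ is bounded by a constant times the largest of the last three terms, and each of the three possibilities gives $X\lesssim H$. Estimate (5.6) follows from (2.4) and (3.2). ∎

Without regularity, the discrete states still converge.

**Lemma 5.4.** *For each $q\in\mathcal Q_{\rm ad}$, $u_h(q)\to u(q)$ in $\mathcal V$ as $h\to0$.*

*Proof.* For $\phi\in C_0^\infty(\Omega)$, (5.4) and (4.1) show that $\nabla I_h\phi\to\nabla\phi$ in $L^\infty(\Omega)^d$. Taking $v_h=I_h\phi$ in (5.5) and using (3.2), we get

$$
\limsup_{h\to0}E(u,u_h)\lesssim\|\nabla(u-\phi)\|_p .
$$

The right-hand side can be made arbitrarily small, and (2.4) gives the claim. ∎

## 6 Convergence of the discrete optimal control problems

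Let $\bar q$ and $\bar q_h$ be arbitrary global solutions of (P) and (P$_h$), with states $\bar u=u(\bar q)$ and $\bar u_h=u_h(\bar q_h)$. We record two inequalities that do not require Assumption 2.3.

First, let $v,w$ be continuous or discrete states of admissible controls. By (3.2) and the embedding $\mathcal V\subset L^2(\Omega)$,

$$
|J(q,v)-J(q,w)|=\tfrac12|(v-w,v+w-2u_d)|\lesssim\|\nabla(v-w)\|_p. \tag{6.1}
$$

Second,

$$
j_h(\bar q_h)\le j_h(\bar q)+\begin{cases}0&\text{in case (a)},\\ ch^{1/(m-1)}&\text{in case (b)}.\end{cases} \tag{6.2}
$$

In case (a), this holds because $\bar q$ is admissible for (P$_h$). In case (b), $\Pi_h\bar q$ is admissible, and (4.3), (6.1) and (3.3) give

$$
j_h(\bar q_h)\le j_h(\Pi_h\bar q)\le J(\bar q,u_h(\Pi_h\bar q))\le j_h(\bar q)+ch^{1/(m-1)}.
$$

The first theorem is [10, Theorem 7.7.1]. It is not used in the proofs of the rates.

**Theorem 6.1** (Convergence of global minimizers). *Let $p>1$, $p\ge\frac{2d}{d+2}$ and $\varepsilon\ge0$, and let Assumption 2.1 hold. For either discretization, every sequence $(\bar q_h,\bar u_h)$ with $h\to0$ has a weakly convergent subsequence in $L^2(\Omega)\times\mathcal V$. Every such subsequence converges strongly, and its limit is a global solution of (1.1).*

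*Proof.* The sequence is bounded by (3.2), so it has a weakly convergent subsequence. Along any such subsequence, let $\bar q_h\rightharpoonup q\in\mathcal Q_{\rm ad}$. By (3.3) and (3.5), $\bar u_h-u_h(q)\to0$ in $\mathcal V$. Lemma 5.4 then gives $\bar u_h\to u(q)$ in $\mathcal V$. It also gives $j_h(\bar q)\to j(\bar q)$. Weak lower semicontinuity and (6.2) imply

$$
j(q)\le\liminf j_h(\bar q_h)\le\limsup j_h(\bar q_h)\le j(\bar q)\le j(q).
$$

Thus $q$ is optimal and $j_h(\bar q_h)\to j(q)$. Since the states converge in $L^2(\Omega)$ and $\alpha>0$, we obtain $\|\bar q_h\|_2\to\|q\|_2$. Hence $\bar q_h\to q$ strongly. ∎

**Theorem 6.2** (Rate for variational discretization). *Let $p>1$, $p\ge\frac{2d}{d+2}$ and $\varepsilon\ge0$, and let Assumptions 2.1 and 2.3 hold. In case (a), with $c$ independent of $h$,*

$$
|J(\bar q,\bar u)-J(\bar q_h,\bar u_h)|\le c\,h^{\min\{1,\,2/p\}}.
$$

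*Proof.* By (6.1) and (5.6), we have $|j-j_h|\le ch^{2/m}$ on all of $\mathcal Q_{\rm ad}$. For either discretization, it follows that

$$
j(\bar q)\le j(\bar q_h)\le j_h(\bar q_h)+ch^{2/m},\qquad j_h(\bar q)\le j(\bar q)+ch^{2/m}. \tag{6.3}
$$

Combine these inequalities with case (a) of (6.2), and note that $2/m=\min\{1,2/p\}$. ∎

**Theorem 6.3** (Rate for piecewise constant controls). *Let $p>1$, $p\ge\frac{2d}{d+2}$ and $\varepsilon\ge0$, and let Assumptions 2.1 and 2.3 hold. In case (b), with $c$ independent of $h$,*

$$
|J(\bar q,\bar u)-J(\bar q_h,\bar u_h)|\le c\,h^{\min\{1,\,1/(p-1)\}}.
$$

*Proof.* By (6.3) and case (b) of (6.2),

$$
-ch^{2/m}\le j_h(\bar q_h)-j(\bar q)\le ch^{2/m}+ch^{1/(m-1)}.
$$

The claim follows because $h\le\operatorname{diam}\Omega$ and $2/m\ge1/(m-1)=\min\{1,1/(p-1)\}$. ∎

We close with two further consequences of the same argument.

**Remark 6.4.** Let $p>2$ and $\varepsilon>0$, and let Assumption 2.3 hold. Then both rates improve to $O(h)$, with a constant depending on $\varepsilon$.

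Indeed, (2.2) gives $\varepsilon^{p-2}\|\nabla(v-w)\|_2^2\lesssim E(v,w)$. Proposition 5.3 therefore yields $\|\nabla(u(q)-u_h(q))\|_2\lesssim h$. The equality in (3.4) and estimate (4.2) yield $\|\nabla(u_h(q)-u_h(\Pi_hq))\|_2\lesssim h$. Since (6.1) also holds with $\|\nabla(v-w)\|_2$ on the right, every power of $h$ in (6.2) and (6.3) can be replaced by $h$.

**Remark 6.5.** For $p\ge2$, the flux bound in Assumption 2.3 alone gives the rate $O(h^{1/(p-1)})$ for both discretizations.

In this range, (2.2) implies $|\xi-\eta|^{p-1}\lesssim|S(\xi)-S(\eta)|$. Hence $\sigma\in W^{1,2}\subset L^6$ implies $u\in W^{1,6}$, and $D(\xi,\eta)\lesssim|S(\xi)-S(\eta)|^{p'}$. As $p'\le2$, Lemma 5.1 and Hölder's inequality bound the left-hand sides of (5.7) and (5.8) by $cH/t$ and $cH$, now with $H=(h\|\sigma\|_{1,2})^{p'}$. The rest of the proof of Proposition 5.3 is unchanged. So (5.6) and (6.3) hold with exponent $p'/p=1/(p-1)$, and (6.2) gives the claim.

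For $S(\xi)=|\xi|^{p-2}\xi$ on a bounded convex domain, Cianchi and Maz'ya [3] proved that the solution of the homogeneous Dirichlet problem with $q\in L^2(\Omega)$ satisfies $\|S(\nabla u)\|_{1,2}\le c\|q\|_2$. For the $p$-Laplacian with $p\ge2$, the rate $O(h^{1/(p-1)})$ therefore needs no regularity assumption.
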